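\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Block PLK Exponents and the Optimal Order of Alternating Minimization in Structured Nonsmooth and Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization of $f(x)+Q(x,y)+g(y)$ is known to converge superlinearly when the Polyak-\L ojasiewicz-Kurdyka (PLK) exponent of the cost is below $1/2$. We ask whether sharpness in one block can compensate for flatness in the other. Giving each block its own exponent, we prove that it can exactly when $q_1+q_2<1$. A variant of the algorithm of Attouch, Bolte, Redont, and Soubeyran, which does not use the exponents, then converges with order $(1-q_1)(1-q_2)/(q_1q_2)$, even on problems where the original algorithm is sublinear. No deterministic method based on block subproblems can guarantee a higher order, and none can guarantee superlinear convergence when $q_1+q_2\ge1$. The same threshold governs the calculus of PLK exponents under smooth coupling. We also discuss noncooperative games and DC programming.
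\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the two-block problem
\begin{equation}\label{L}
\mbox{minimize }\;L(x,y):=f(x)+Q(x,y)+g(y),\qquad (x,y)\in\R^n\times\R^m,
\end{equation}
in which $f$ and $g$ take values in $\overline\R:=\R\cup\{\infty\}$ and may be nonsmooth and nonconvex, while the coupling $Q$ is smooth. The {\em alternating minimization algorithms} considered here have the form
\begin{align}
x_{k+1}&\in\argmin_{u}\Big\{L(u,y_k)+\frac1{\lambda_k}\,\omega_k(\|u-x_k\|)\Big\},\label{stepx}\\
y_{k+1}&\in\argmin_{v}\Big\{L(x_{k+1},v)+\frac1{\mu_k}\,\omega_k(\|v-y_k\|)\Big\},\label{stepy}
\end{align}
where $\omega_k$ is a {\em cost to move}. The choice $\omega_k\equiv0$ is the classical Gauss--Seidel method, whose iterates need not converge even for smooth convex $L$; see \cite{BP}. The choice $\omega_k(t)=t^2/2$ is the algorithm of Attouch, Bolte, Redont, and Soubeyran \cite{ABRS}, whose bounded trajectories have finite length under the {\em Polyak-\L ojasiewicz-Kurdyka (PLK) condition}.

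Bento, Mordukhovich, Mota, and Soubeyran \cite{BMMS} showed that the latter algorithm terminates or converges superlinearly if $L$ has a PLK exponent $q\in(0,1/2)$. Their estimates give the order $1/(2q)$, as do those for generic descent methods in \cite{BMMN,QP}. For $q>1/2$ they obtain the value rate $O(k^{-1/(2q-1)})$. They also raise the problem of computing $q$ from the ingredients of \eqref{L}. When $Q=0$, the exponent is the {\em maximum} of those of $f$ and $g$ \cite[Theorem~3.3]{LP}, so the theory sees only the flatter block. This suggests a question:
\begin{quote}
{\em Can sharpness in one block compensate for flatness in the other, and if so, what is the best order of convergence that can be obtained?}
\end{quote}

To answer it, we introduce a PLK condition with a pair of exponents $(q_1,q_2)$, which is the usual condition when $q_1=q_2$. The following notation is used throughout, with $\rho_i$ defined for $q_i>0$:
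\begin{equation}\label{notation}
\sigma:=q_1+q_2,\qquad p_i:=\frac1{1-q_i},\qquad \rho_i:=\frac{1-q_i}{q_i},\qquad \rho:=\rho_1\rho_2 .
\end{equation}
Note that $\rho>1$ if and only if $\sigma<1$. There are three results.

{\em Rates.} We make moves of length at most $\varepsilon_k\sim1/(k\log^2k)$ free of cost. This requires no knowledge of the exponents and preserves finite length. The number $2q$ is then replaced by $q_1+q_2$ in all regimes (Theorem~\ref{rates}). The values converge with order $\rho$ if $\sigma<1$, linearly if $\sigma=1$, and as $O(k^{-1/(\sigma-1)})$ if $\sigma>1$. They terminate if {\em one} exponent is zero. The limit need not be isolated or a minimizer.

{\em Optimality.} No deterministic method that accesses $f$ and $g$ through block subproblems, values, and subgradients can guarantee an order higher than $\rho$ per two queries. For $\sigma\ge1$, no such method can guarantee superlinear convergence (Theorem~\ref{lower}).

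{\em Calculus.} If the two slices of $L$ through a point have strict minima there, with exponents summing to less than one, then the maximum rule remains exact for every coupling with a locally Lipschitz gradient (Theorem~\ref{calculus}). It can fail when the sum equals one.

Under the lower exponent hypothesis of \cite{BMMS}, we thus obtain the optimal order $((1-q)/q)^2$. For $q=1/3$ this is $4$ in place of $3/2$. The gain is larger when the blocks differ. For
\begin{equation}\label{model}
L(x,y)=\tfrac56|x|^{6/5}-xy+\tfrac14y^4,\qquad x\in\R,\quad|y|\le\tfrac12,
\end{equation}
the smallest PLK exponent is $3/4$, and the values produced by the algorithm of \cite{ABRS} from positive starting points decay no faster than $k^{-2}$. With free small moves they converge with order $5/3$.

Two earlier results anticipate parts of this picture. Beck \cite{Beck} showed that, for convex problems, the {\em constant} in the $O(1/k)$ rate of the Gauss--Seidel method depends only on the smoother block. The number $\rho_i$ is the order of the proximal point method for a single convex block, which goes back to Luque \cite{Luque}. Shrinking radii appear in block methods in \cite{LL}, where they serve as constraints on the moves.

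Section~\ref{sec:plk} contains the assumptions and the block PLK condition. Section~\ref{sec:calc} develops its calculus. The convergence rates and the lower bound are proved in Section~\ref{sec:main}, and Section~\ref{sec:appl} turns to applications.

\section{Basic Assumptions and Block PLK Conditions}\label{sec:plk}

We begin with the cost to move. Put $\phi(t):=0$ for $t\in[0,1]$ and $\phi(1+s):=\frac12s^2e^{-1/s}$ for $s>0$. Given {\em free radii} $\varepsilon_k\in(0,\infty]$, define
\begin{equation}\label{cost}
\omega_k(t):=\varepsilon_k^2\,\phi(t/\varepsilon_k),\qquad\mbox{with }\;\omega_k:\equiv0\;\mbox{ if }\;\varepsilon_k=\infty .
\end{equation}
This cost vanishes on $[0,\varepsilon_k]$ and tends to $t^2/2$ as $\varepsilon_k\downarrow0$. Unless stated otherwise, \eqref{stepx}, \eqref{stepy} is run with \eqref{cost} under the standing assumptions
\[
(\mathcal H)\begin{cases}
f\mbox{ and }g\mbox{ are proper and lower semicontinuous (l.s.c.)},\\
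Q\mbox{ is of class }\mathcal C^1,\mbox{ and }\nabla Q\mbox{ is Lipschitz on bounded sets},
\end{cases}
\]
\[
(\mathcal H_1)\begin{cases}
\inf L>-\infty,\quad (x_0,y_0)\in\dom L,\quad 0<r_-<\lambda_k,\mu_k<r_+,\\
\varepsilon_k\ge\varepsilon/\big((k+2)\log^2(k+2)\big)\;\mbox{ for some }\varepsilon>0.
\end{cases}
\]
Equality in the last line gives summable radii, while $\varepsilon_k\equiv\infty$ gives the Gauss--Seidel method. For finite $\varepsilon_k$ the subproblems are coercive and hence solvable. For $\varepsilon_k=\infty$ we assume that they have solutions. The letters $c$ and $C$ denote positive constants that may change from line to line.

Differentiation gives $\phi'(1+s)=(s+\frac12)e^{-1/s}$ and $\phi''(1+s)=(1+\frac1s+\frac1{2s^2})e^{-1/s}\in(0,1)$. Hence $0\le\omega_k''\le1$ and $(\omega_k')^2\le2\omega_k$. From this and the formulas for $\phi$ and $\phi'$ we get
\begin{align}
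&0\le\omega_k'(t)\le t,\quad \omega_k(t)\le t^2/2,\quad\omega_k(t+d)\le2\omega_k(t)+d^2&&(t,d\ge0),\label{C1}\\
&\omega_k(t)\ge t^2/22&&(t\ge2\varepsilon_k),\label{C2}\\
&\omega_k'(t)\le C_\beta\,\varepsilon_k^{1-2\beta}\omega_k(t)^\beta&&(t\le2\varepsilon_k<\infty,\ 0<\beta<1).\label{C3}
\end{align}
The exponential factor in $\phi$ is included only to obtain \eqref{C3}. If $L(\cdot,y_k)$ is convex, the optimality condition shows that \eqref{stepx} is an ordinary proximal step with some stepsize in $[\lambda_k,\infty]$.

By $\partial$ we denote the limiting/Mordukhovich subdifferential; see \cite{RW} for its Fermat and sum rules. Put $\partial_xL(x,y):=\partial f(x)+\nabla_xQ(x,y)$ and $\partial_yL(x,y):=\partial g(y)+\nabla_yQ(x,y)$. Then $\partial L=\partial_xL\times\partial_yL$ on $\dom L$ by \cite[Proposition~3]{ABRS}. Let $\ell$ be a Lipschitz constant of $\nabla Q$ on a product of balls containing the points under consideration. Integrating $\nabla_xQ(\cdot,y)-\nabla_xQ(\cdot,v)$ over the segment $[x,u]$ gives
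\begin{equation}\label{rect}
\big|L(u,y)+L(x,v)-L(x,y)-L(u,v)\big|\le\ell\,\|u-x\|\,\|v-y\|
\end{equation}
for $(x,y),(u,v)\in\dom L$. The right-hand side is a {\em product} of displacements, and this is why the {\em sum} of the exponents appears below.

For a sequence of iterates, write
\[
z_k:=(x_k,y_k),\quad w_k:=(x_{k+1},y_k),\quad a_k:=\|x_{k+1}-x_k\|,\quad b_k:=\|y_{k+1}-y_k\|,
\]
and $\delta_k:=L(z_k)-L(z_{k+1})$.

\begin{Lemma}\label{basic}
Let $\{z_k\}$ be bounded. Then the following hold:

{\bf(i)} $L(w_k)+\omega_k(a_k)/\lambda_k\le L(z_k)$ and $L(z_{k+1})+\omega_k(b_k)/\mu_k\le L(w_k)$.

{\bf(ii)} $\dist(0,\partial_xL(w_k))\le\omega_k'(a_k)/\lambda_k$ and $\dist(0,\partial_yL(z_{k+1}))\le\omega_k'(b_k)/\mu_k$. Consequently, $\dist(0,\partial L(z_{k+1}))\le C(a_k+b_k)$.

{\bf(iii)} If $d_1:=\|u-x_{k+1}\|\le1$ and $d_2:=\|v-y_k\|\le1$, then
\[
L(z_{k+1})\le L(u,v)+\ell d_1d_2+\frac{\omega_k(a_k)+d_1^2}{\lambda_k}+\frac{\omega_k(d_2)}{\mu_k}.
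\]

{\bf(iv)} If $a_k+b_k\to0$, then each cluster point $\bar z$ satisfies $L(\bar z)=\lim L(z_k)$ and $0\in\partial L(\bar z)$.
\end{Lemma}

\begin{proof}
Testing \eqref{stepx} with $x_k$ and \eqref{stepy} with $y_k$ gives (i). The Fermat rule, \eqref{C1}, and the Lipschitz continuity of $\nabla Q$ give (ii). Testing with $u$ and $v$ and using \eqref{C1}, we find
\[
L(w_k)\le L(u,y_k)+\frac{\omega_k(a_k)+d_1^2}{\lambda_k},\qquad L(z_{k+1})\le L(x_{k+1},v)+\frac{\omega_k(d_2)}{\mu_k}.
\]
Adding these and applying \eqref{rect} to $w_k$ and $(u,v)$ proves (iii). In (iv), lower semicontinuity gives $L(\bar z)\le\lim L(z_k)$. The reverse inequality follows from (iii) with $(u,v)=\bar z$, along a subsequence converging to $\bar z$. Stationarity then follows from (ii).
\end{proof}

Given a reference point $\bar z=(\bar x,\bar y)\in\dom L$, we write $\Psi:=L-L(\bar z)$. In the terminology of \cite{BMMN,BMMS}, the {\em basic PLK condition} holds at $\bar z$ if $\varphi'(\Psi(z))\dist(0,\partial L(z))\ge1$ for all $z$ near $\bar z$ with $0<\Psi(z)<\eta$. Here $\eta>0$, and $\varphi$ is concave and continuous on $[0,\eta]$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$. The condition holds {\em with exponent} $q\in[0,1)$ if $\varphi$ is a multiple of $t^{1-q}$.

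\begin{Definition}\label{def}
The function $L$ satisfies the {\sc block PLK condition} at $\bar z$ with exponents $(q_1,q_2)\in[0,1)^2$ if there are $M>0$, $\eta\in(0,1]$, and a neighborhood $U$ of $\bar z$ such that
\begin{equation}\label{bplk}
\frac{\|x^*\|}{\Psi(z)^{q_1}}+\frac{\|y^*\|}{\Psi(z)^{q_2}}\ge\frac1M\quad\mbox{for all }\;(x^*,y^*)\in\partial L(z)
\end{equation}
whenever $z\in U$ and $0<\Psi(z)<\eta$.
\end{Definition}

The pair $(q,q)$ gives the PLK condition with exponent $q$, and increasing either exponent weakens \eqref{bplk}. So every function with a PLK exponent has block exponents, and the best value of $q_1+q_2$ never exceeds the best value of $2q$. Gradient inequalities with different weights on different variables are familiar in singularity theory; see, e.g., \cite{Pau}. The condition differs from the $n$-sided PL condition of \cite{CE}, which imposes exponent $1/2$ on each player relative to that player's best response.

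The next lemma converts \eqref{bplk} into descent inside a box whose sides have different orders of magnitude. It is a two-scale version of the standard variational proof of error bounds; cf.\ \cite{AC}.

\begin{Lemma}\label{descent}
Let $h\colon\R^n\times\R^m\to\overline\R$ be l.s.c., and let $0\le T<s:=h(x,y)<\infty$. Put $K:=5M/(1-2^{\max\{q_1,q_2\}-1})$ and
\[
B_\tau:=\big\{(u,v)\;\big|\;\|u-x\|\le K\tau s^{1-q_1},\ \|v-y\|\le K\tau s^{1-q_2}\big\}.
\]
Suppose that \eqref{bplk}, with $h$ in place of $\Psi$ and $L$, holds at every $z\in B_1$ with $T<h(z)\le s$. Then for each $\tau\in(0,1]$ there is $w\in B_\tau$ with $h(w)\le\max\{T,(1-\tau)s\}$.
\end{Lemma}

\begin{proof}
Take $(x',y')$ with $t:=h(x',y')\in(T,s]$, a number $\theta\in(0,1/2]$, and put $t_\theta:=\max\{T,(1-\theta)t\}$. Let $w=(u,v)$ minimize the coercive l.s.c.\ function
\[
\max\{h(u,v),t_\theta\}+\frac1{5M}\big(t^{q_1}\|u-x'\|+t^{q_2}\|v-y'\|\big).
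\]
Comparison with $(x',y')$ gives
\begin{equation}\label{move}
h(w)\le t,\qquad\|u-x'\|\le5M\theta t^{1-q_1},\qquad\|v-y'\|\le5M\theta t^{1-q_2}.
\end{equation}
We claim that $h(w)\le t_\theta$ provided that $w\in B_1$. Otherwise the maximum above equals $h$ near $w$, and the sum rule yields $(x^*,y^*)\in\partial h(w)$ with $\|x^*\|\le t^{q_1}/(5M)$ and $\|y^*\|\le t^{q_2}/(5M)$. Since $h(w)>t/2$, the left-hand side of \eqref{bplk} is at most $4/(5M)$, a contradiction.

For $\tau\le1/2$, one such step from $(x,y)$ with $\theta=\tau$ suffices. For $\tau>1/2$, repeat the step with $\theta=1/2$ as long as the value exceeds $T$. Step $j=0,1,\ldots$ starts from a value at most $2^{-j}s$, so \eqref{move} shows by induction that all points stay in $B_{1/2}$. The process either stops at a point with $h\le T$ or converges to a point with $h\le0$.
\end{proof}

We also apply the lemma to functions of one block, regarded as constant in the other.

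\section{Calculus of Block PLK Exponents}\label{sec:calc}

The available rules for PLK exponents cover, among other operations, separable sums \cite{LP} and compositions and symmetries \cite{JO}. Coupled sums are examined in \cite[Section~3]{BMMS} through examples. The following theorem gives a general rule for them in terms of the {\em slices}
\[
F(x):=\Psi(x,\bar y),\qquad G(y):=\Psi(\bar x,y).
\]
From now on we abbreviate $X:=x-\bar x$ and $Y:=y-\bar y$.

\begin{Theorem}\label{calculus}
Let $\bar x$ and $\bar y$ be strict local minimizers of $F$ and $G$, at which these functions have PLK exponents $q_1$ and $q_2$ with $q_1+q_2<1$. Then $\bar z$ is a strict local minimizer of $L$. Moreover, for every $(q_1',q_2')\in[0,1)^2$ the following are equivalent:

{\bf(a)} $F$ has PLK exponent $q_1'$ at $\bar x$, and $G$ has PLK exponent $q_2'$ at $\bar y$.

{\bf(b)} $L$ has block PLK exponents $(q_1',q_2')$ at $\bar z$.

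\noindent In particular, $L$ has PLK exponent $q$ at $\bar z$ if and only if both slices do.
\end{Theorem}

\begin{proof}
Consider $z$ near $\bar z$ with $\Psi(z)$ below a small positive threshold. By \eqref{rect}, $|\Psi(z)-F(x)-G(y)|\le\ell\|X\|\|Y\|$, so the nonnegative numbers $F(x)$ and $G(y)$ are small. If $x\ne\bar x$, Lemma~\ref{descent} with $T=0$ and $\tau=1$ gives a point within $CF(x)^{1-q_1}$ of $x$ at which $F\le0$. By strict minimality this point is $\bar x$. The same applies to $G$, and so
\begin{equation}\label{slice}
\|X\|\le CF(x)^{1-q_1},\qquad\|Y\|\le CG(y)^{1-q_2}.
\end{equation}
Thus $\|X\|\|Y\|\le C(F(x)+G(y))^{2-\sigma}$. Since $2-\sigma>1$, shrinking the neighborhood and the threshold gives
\begin{equation}\label{compare}
\tfrac12\big(F(x)+G(y)\big)\le\Psi(z)\le\tfrac32\big(F(x)+G(y)\big).
\end{equation}
In particular, $\bar z$ is a strict local minimizer.

(a)$\Rightarrow$(b). Replacing $q_i$ by $\min\{q_i,q_i'\}$, it suffices to prove \eqref{bplk} for $(q_1,q_2)$. Let $\Psi(z)>0$ and, by symmetry, $F(x)\ge G(y)$. Then $F(x)\ge\Psi(z)/3$ and $G(y)\le2\Psi(z)$. Every $x^*\in\partial_xL(z)$ therefore satisfies
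\[
\|x^*\|\ge\dist(0,\partial F(x))-\ell\|Y\|\ge c\Psi(z)^{q_1}-C\Psi(z)^{1-q_2}\ge\tfrac c2\Psi(z)^{q_1},
\]
because $1-q_2>q_1$ and $\Psi(z)$ is small.

(b)$\Rightarrow$(a). By symmetry we treat only $G$, and we may assume $q_2'<q_2$. Take $y$ near $\bar y$ with small $G(y)>0$. Let $x$ minimize $\Psi(\cdot,y)$ over a fixed small closed ball around $\bar x$. Then $\Psi(x,y)\le G(y)$, and \eqref{compare} yields $F(x)\le G(y)$ and $\Psi(x,y)\ge G(y)/2$. By \eqref{slice}, $\|X\|\le CG(y)^{1-q_1}$. Hence $x$ is interior to the ball, and $0\in\partial_xL(x,y)$. Now (b) gives
\[
\dist(0,\partial G(y))\ge\dist(0,\partial_yL(x,y))-\ell\|X\|\ge cG(y)^{q_2'}-CG(y)^{1-q_1}.
\]
The last term is negligible since $1-q_1>q_2'$.
\end{proof}

For instance, the slices of $|x|^{3/2}+|y|^{3/2}+|x-y|^2$ have smallest exponent $1/3$, which explains \cite[Example~3.6]{BMMS}. The function \eqref{model} has block exponents $(1/6,3/4)$ and smallest PLK exponent $3/4$. Strictness cannot be dropped, since both slices of $x^2y^2$ through the origin vanish. The next example shows that the inequality $q_1+q_2<1$ cannot be relaxed either.

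\begin{Example}\label{young}
Let $\alpha_1,\alpha_2>1$ with $1/\alpha_1+1/\alpha_2=1$, let $\beta\ge1$, and put $\nu:=\beta\alpha_2$. Consider
\begin{equation}\label{Lyoung}
L(x,y):=\frac{|x|^{\alpha_1}}{\alpha_1}-xy+\frac{|y|^{\alpha_2}}{\alpha_2}+\frac{|y|^\nu}\nu,\qquad\bar z=(0,0).
\end{equation}
The slices have exponents $1-1/\alpha_1$ and $1-1/\alpha_2$, which sum to one and do not depend on $\beta$. On the curve $x=y^{\alpha_2-1}$, $y>0$, we have $L=y^\nu/\nu$ and $\nabla L=(0,y^{\nu-1})$. So each PLK exponent of $L$ is at least $1-1/\nu$, which tends to $1$ as $\beta\to\infty$.

For later use, we check that $L$ has block exponents $q_i:=1-1/(\beta\alpha_i)$. Young's inequality gives $L\ge|y|^\nu/\nu$, that is, $|y|\le CL^{1-q_2}$. If $|x|^{\alpha_1-1}\le2\alpha_1|y|$, then $|x|\le C|y|^{\alpha_2/\alpha_1}\le CL^{1-q_1}$. Otherwise $L\ge|x|^{\alpha_1}/(2\alpha_1)$, and the same bound on $|x|$ holds when $L\le1$. Finally,
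\[
L\le\frac{x\,\partial_xL}{\alpha_1}+\frac{y\,\partial_yL}{\alpha_2}\le C\big(L^{1-q_1}|\partial_xL|+L^{1-q_2}|\partial_yL|\big),
\]
which is \eqref{bplk}. Every pair in $(0,1)^2$ with $\sigma\ge1$ arises in this way: take $\beta=1/(2-\sigma)$ and $\alpha_i=(2-\sigma)/(1-q_i)$.
\end{Example}

In all regimes, block exponents at strict minimizers can be read off from growth. The proof follows the usual curve argument; the one-exponent semialgebraic statement is in \cite{Pham}.

\begin{Theorem}\label{growth}
Let $\bar z$ be a strict local minimizer of $L$. If $L$ has block PLK exponents $(q_1,q_2)$ at $\bar z$, then
\begin{equation}\label{gr}
\Psi(z)\ge c\big(\|X\|^{p_1}+\|Y\|^{p_2}\big)\quad\mbox{for all }z\mbox{ near }\bar z.
\end{equation}
The converse holds if $L$ is convex or semialgebraic.
\end{Theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{descent} as \eqref{slice} did. For the converse, \eqref{gr} reduces \eqref{bplk} to the inequality
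\begin{equation}\label{BL}
\Psi(z)\le C\big(\|x^*\|\|X\|+\|y^*\|\|Y\|\big),\qquad(x^*,y^*)\in\partial L(z),
\end{equation}
for $z$ near $\bar z$ with small $\Psi(z)>0$. For convex $L$ it holds with $C=1$.

Suppose that $L$ is semialgebraic and \eqref{BL} fails. By semialgebraic choice, there are semialgebraic curves $z(t)$ and $z^*(t)\in\partial L(z(t))$ such that $\|z(t)-\bar z\|<t$, $0<\psi(t):=\Psi(z(t))<t$, and the bracket in \eqref{BL} is at most $t\psi(t)$. For small $t>0$, Puiseux expansions give $t\psi'\ge c\psi$, $t\|X'\|\le C\|X\|$, and $t\|Y'\|\le C\|Y\|$.

By the projection formula of \cite{BDLS}, $\dom L$ is a finite union of semialgebraic $\mathcal C^1$ manifolds on each of which $L$ is $\mathcal C^1$ and every subgradient projects onto the gradient of the restriction. For small $t$ the curve lies in one of them, so $\psi'=\langle z^*,z'\rangle$. Therefore $c\psi\le Ct\psi$, which is impossible as $t\downarrow0$.
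\end{proof}

\section{Main Results}\label{sec:main}

We first check that free small moves do not harm global convergence. The argument is that of \cite{ABRS}, with summable errors handled as in \cite{FGP}.

\begin{Theorem}\label{global}
Let $\sum\varepsilon_k<\infty$, let $\{z_k\}$ be bounded, and let $L$ satisfy the basic PLK condition at its cluster points. Then $\sum\|z_{k+1}-z_k\|<\infty$, and $\{z_k\}$ converges to a stationary point of $L$.
\end{Theorem}

\begin{proof}
Lemma~\ref{basic}(i) and \eqref{C2} give $a_k+b_k\le C(\varepsilon_k+\sqrt{\delta_k})\to0$, so it suffices to prove $\sum\sqrt{\delta_k}<\infty$. By Lemma~\ref{basic}(iv), the compact set of cluster points consists of stationary points, and $L$ equals $L_\infty:=\lim L(z_k)$ on it. We may assume that $\Psi_k:=L(z_k)-L_\infty>0$ for all $k$. By \cite[Lemma~6]{BST}, one function $\varphi$ serves in the PLK condition on a whole neighborhood of such a set. Its concavity and Lemma~\ref{basic}(ii) yield, for large $k$,
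\[
\delta_k\le C\big(\varepsilon_{k-1}+\sqrt{\delta_{k-1}}\big)\big(\varphi(\Psi_k)-\varphi(\Psi_{k+1})\big).
\]
Hence $2\sqrt{\delta_k}\le\sqrt{\delta_{k-1}}+\varepsilon_{k-1}+C(\varphi(\Psi_k)-\varphi(\Psi_{k+1}))$, and summation finishes the proof.
\end{proof}

The next theorem does not require summable radii, so it also covers convergent Gauss--Seidel sequences.

\begin{Theorem}\label{rates}
Let $z_k\to\bar z$, and let $L$ have block PLK exponents $(q_1,q_2)$ at $\bar z$. Then $\Psi_k:=L(z_k)-L(\bar z)\ge0$ satisfies the following for all large $k$:

{\bf(i)} If $q_1q_2=0$, then $\Psi_k=0$.

{\bf(ii)} If $q_1q_2>0$ and $q_1+q_2<1$, then
\[
\Psi_k\le\exp(-c\rho^k),\qquad\rho=\frac{(1-q_1)(1-q_2)}{q_1q_2}>1 .
\]
When $\varepsilon_k\equiv\infty$, we also have $\Psi_{k+1}\le C\Psi_k^\rho$.

{\bf(iii)} If $q_1+q_2=1$, then $\Psi_k\le e^{-ck}$.

{\bf(iv)} If $q_1+q_2>1$, then $\Psi_k\le Ck^{-1/(q_1+q_2-1)}$.

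\noindent In each case there is a point $(u_k,v_k)$ with $L(u_k,v_k)\le L(\bar z)$ such that $\|x_k-u_k\|\le C\Psi_k^{1-q_1}$ and $\|y_k-v_k\|\le C\Psi_k^{1-q_2}$. If $\bar z$ is a strict local minimizer, this point is $\bar z$.
\end{Theorem}

\begin{proof}
Lemma~\ref{basic} gives $\Psi_k\downarrow0$. The last two assertions follow from Lemma~\ref{descent} with $T=0$ and $\tau=1$. For (i)--(iv), we assume that $\Psi_k>0$ for all $k$, and we always take $k$ large.

The blocks play symmetric roles. Indeed, exchanging them turns $w_k\to z_{k+1}\to w_{k+1}$ into a sweep of the form \eqref{stepx}, \eqref{stepy} with radii $\varepsilon_k$ and $\varepsilon_{k+1}$. None of our arguments uses that the two radii of a sweep coincide, and $\Psi_{k+1}\le\Psi(w_k)\le\Psi_k$.

\medskip
{\em Proof of {\rm(iii)} and {\rm(iv)}.} By symmetry, let $q_1\le q_2$. Put $s:=\Psi(w_k)\in(0,1)$ and take $\tau\in(0,1]$. Lemma~\ref{descent} at $w_k$ gives $(u,v)$ with
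\[
\Psi(u,v)\le(1-\tau)s,\qquad\|u-x_{k+1}\|\le K\tau s^{1-q_1},\qquad\|v-y_k\|\le K\tau s^{1-q_2}.
\]
Insert this point into Lemma~\ref{basic}(iii). Since $s+\omega_k(a_k)/\lambda_k\le\Psi_k$ and $s^{2-2q_1}\le s^{2-\sigma}$, there is a constant $C_1\ge1$ such that
\begin{equation}\label{key}
\delta_k\ge\tau s-C_1\tau^2s^{2-\sigma}-\omega_k\big(K\tau s^{1-q_2}\big)/r_-\qquad\mbox{for all }\tau\in(0,1].
\end{equation}
We use \eqref{key} twice. By \eqref{C1}, its right-hand side is at least $\tau s-C\tau^2$, and taking $\tau$ to be a small multiple of $s$ gives $\delta_k\ge cs^2$. Next take
\[
\tau:=\min\big\{s^{\sigma-1}/(2C_1),\ \varepsilon_ks^{q_2-1}/K\big\}\le1.
\]
The last term of \eqref{key} then vanishes, and $\delta_k\ge\tau s/2\ge c\min\{s^\sigma,\varepsilon_ks^{q_2}\}$. As $s\ge\Psi_k-\delta_k$, either $s\ge\Psi_k/2$ or $\delta_k\ge\Psi_k/2$. In both cases, because $\sigma\ge1$,
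\begin{equation}\label{two}
\delta_k\ge c\Psi_k^2\qquad\mbox{and}\qquad\delta_k\ge c\min\big\{\Psi_k^\sigma,\ \varepsilon_k\Psi_k^{q_2}\big\}.
\end{equation}

The first inequality gives $1/\Psi_{k+1}-1/\Psi_k\ge c$, and so $\Psi_k\le C/k$. Call an index $j$ {\em good} if $\Psi_j^\sigma\le\varepsilon_j\Psi_j^{q_2}$, and {\em bad} otherwise. For a bad $j\in[k,2k)$, concavity and $(\mathcal H_1)$ imply
\[
\Psi_j^{1-q_2}-\Psi_{j+1}^{1-q_2}\ge(1-q_2)\Psi_j^{-q_2}\delta_j\ge c\,\varepsilon_j\ge\frac c{k\log^2k}.
\]
These differences sum to at most $\Psi_k^{1-q_2}\le Ck^{q_2-1}$. So there are at most $Ck^{q_2}\log^2k=o(k)$ bad indices in $[k,2k)$, and at least $k/2$ good ones.

If $\sigma=1$, each good index satisfies $\Psi_{j+1}\le(1-c)\Psi_j$, whence $\Psi_{2k}\le(1-c)^{k/2}$. If $\sigma>1$, each good index satisfies
\[
\Psi_{j+1}^{1-\sigma}-\Psi_j^{1-\sigma}\ge(\sigma-1)\Psi_j^{-\sigma}\delta_j\ge c,
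\]
whence $\Psi_{2k}^{1-\sigma}\ge ck/2$. Since $\{\Psi_k\}$ is monotone, (iii) and (iv) follow.

\medskip
{\em Proof of {\rm(i)} and {\rm(ii)}.} Here $\sigma<1$. Adding $(1-\sigma)/2$ to both exponents and applying (iii), we see that $\Psi_k$ decays geometrically. In case (i), we may assume by symmetry that $q_1=0$, and by enlarging $q_2$ that $q_2\in(0,1)$. Consider the optimal values of the two subproblems, measured from $L(\bar z)$:
\[
D_k:=\Psi(w_k)+\omega_k(a_k)/\lambda_k,\qquad E_k:=\Psi_{k+1}+\omega_k(b_k)/\mu_k .
\]
They satisfy $0<\Psi_{k+1}\le E_k\le\Psi(w_k)\le D_k\le\Psi_k$.

We first show that the cost to move leaves a negligible residual:
\begin{equation}\label{residual}
\dist\big(0,\partial_xL(w_k)\big)\le D_k^{1-q_2}.
\end{equation}
This is clear if $\varepsilon_k=\infty$. Otherwise, $\omega_k(a_k)\le r_+D_k$ decays geometrically, while $1/\varepsilon_k$ grows at most polynomially. Hence $a_k\le2\varepsilon_k$ by \eqref{C2}. Lemma~\ref{basic}(ii) and \eqref{C3} with $\beta=1-q_2/2$ bound the distance in \eqref{residual} by
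\[
\big(C\varepsilon_k^{q_2-1}D_k^{q_2/2}\big)\,D_k^{1-q_2},
\]
and the factor in parentheses tends to zero.

Let $K$ now be the constant of Lemma~\ref{descent} corresponding to $2M$, and put $m_k:=(1+\ell K)D_k^{1-q_2}$. For $\|v-y_k\|\le KD_k^{1-q_2}$, estimate \eqref{residual} gives $\dist(0,\partial_xL(x_{k+1},v))\le m_k$. Define
\[
T_k:=(2Mm_k)^{1/q_1}\;\mbox{ if }q_1>0,\qquad T_k:=0\;\mbox{ if }q_1=0 .
\]
If such a $v$ satisfies $T_k<\Psi(x_{k+1},v)\le D_k$, then $m_k\Psi(x_{k+1},v)^{-q_1}\le1/(2M)$; for $q_1=0$ this holds because $m_k\to0$. Since $\partial L$ is a product, \eqref{bplk} forces
\[
\|y^*\|\ge\Psi(x_{k+1},v)^{q_2}/(2M)\qquad\mbox{for all }y^*\in\partial_yL(x_{k+1},v).
\]
Therefore there is $v$ with $\|v-y_k\|\le KD_k^{1-q_2}$ and $\Psi(x_{k+1},v)\le T_k$. Indeed, take $v=y_k$ if $\Psi(w_k)\le T_k$, and otherwise apply Lemma~\ref{descent} to $\Psi(x_{k+1},\cdot)$ with $T=T_k$ and $\tau=1$. The move from $y_k$ to $v$ is free because $KD_k^{1-q_2}\le\varepsilon_k$. Testing \eqref{stepy} with $v$ gives $E_k\le T_k$.

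If $q_1=0$, this contradicts $E_k>0$ and proves (i). In case (ii), this estimate and its symmetric counterpart read
\[
E_k\le CD_k^{(1-q_2)/q_1},\qquad D_{k+1}\le CE_k^{(1-q_1)/q_2}.
\]
Thus $E_{k+1}\le CE_k^\rho$. As $E_k\to0$ and $\Psi_{k+1}\le E_k$, with equality when $\varepsilon_k=\infty$, assertion (ii) follows.
\end{proof}

The following example shows that (iii) and (iv) are attained, and that the theorem is false for the quadratic cost with bounded stepsizes.

\begin{Example}\label{sharp}
{\bf(a)} For \eqref{Lyoung} and $y_0>0$, the Gauss--Seidel iterates satisfy
\[
x_{k+1}=y_k^{\alpha_2-1},\qquad y_{k+1}^{\alpha_2-1}\big(1+y_{k+1}^{\nu-\alpha_2}\big)=y_k^{\alpha_2-1}.
\]
If $\sigma=1$, then $\nu=\alpha_2$ and $\{y_k\}$ is a geometric sequence. If $\sigma>1$, then $y_k\downarrow0$ and $y_k-y_{k+1}\asymp y_k^{1+\nu-\alpha_2}$, so $y_k\asymp k^{-1/(\nu-\alpha_2)}$. Hence
\[
L(z_k)\ge y_k^\nu/\nu\ge ck^{-\beta/(\beta-1)}=ck^{-1/(\sigma-1)}.
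\]
In both cases the steps have length $O(k^{-1-c})$. A sufficiently late tail, reindexed from zero, thus consists of free moves. It is therefore a trajectory of \eqref{stepx}, \eqref{stepy} for any radii satisfying $(\mathcal H_1)$.

{\bf(b)} The function \eqref{model} is coercive and semialgebraic, and its only stationary point is the origin. By Theorems~\ref{calculus}, \ref{global}, and \ref{rates}, the algorithm with summable radii converges with order $5/3$ from every feasible point. Now run it with $\omega_k(t)=t^2/2$ from $x_0,y_0>0$. The optimality conditions show that the iterates stay positive and that $y_k\le y_{k+1}+r_+y_{k+1}^3$. This implies $y_{k+1}^{-2}\le y_k^{-2}+C$. By Young's inequality, $L(z_k)\ge y_k^4/4-y_k^6/6\ge ck^{-2}$.
\end{Example}

In the superlinear regime we prove more: no other deterministic method does better. Consider the problems
\begin{equation}\label{hard}
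L(x,y)=f(x)-\gamma xy+g(y)\;\mbox{ on }[-1,1]^2,\qquad L=\infty\;\mbox{ elsewhere},
\end{equation}
where $\gamma$ is known and the convex functions $f,g\colon\R\to\R$ are unknown. A {\em query to $f$} is a proper l.s.c.\ convex function $\pi$ on $\R$. Its answer is the set of minimizers of $f+\pi$, together with the value and the subdifferential of $f$ at each of them. Queries to $g$ are defined likewise. This covers evaluations of values and subgradients, exact block minimization, and proximal steps with any center, stepsize, and convex cost. A {\em deterministic method} chooses each query, and a point $z^N$ after its $N$th query, as arbitrary functions of the answers received. One sweep of \eqref{stepx}, \eqref{stepy} uses two queries.

\begin{Theorem}\label{lower}
Let $q_1,q_2\in(0,1)$ with $q_1+q_2\le1$. There are $\gamma,M,C>0$, depending only on $(q_1,q_2)$, with the following property. For every deterministic method there is a problem \eqref{hard} that has a unique minimizer $\bar z$, satisfies \eqref{bplk} at all other points of $[-1,1]^2$, and for which
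\[
L(z^N)-L(\bar z)\ge\begin{cases}\exp(-C\rho^{N/2})&\mbox{if }q_1+q_2<1,\\ \exp(-CN)&\mbox{if }q_1+q_2=1\end{cases}\qquad\mbox{for all }N\ge1 .
\]
\end{Theorem}

\begin{proof}
We construct a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. It has to hide both the position and the slope of each function at the solution, because $\gamma\bar y\in\partial f(\bar x)$ and $\gamma\bar x\in\partial g(\bar y)$. Note that $p_i-1=1/\rho_i$. Fix $\kappa\in(0,1/16]$ with $\kappa^{p_i-1}\le1/16$ for $i=1,2$, and put
\[
c_0:=\min_{i=1,2}\frac{10^{1-p_i}}{2p_i},\qquad\gamma:=\frac{c_0}{16}.
\]

{\em Step 1: states and their refinement.} A {\em state} consists of a center $(u,v)$, radii $R,S\in(0,1]$, and finite convex functions $f,g$ such that
\begin{equation}\label{state}
\begin{aligned}
f(x)&=f(u)+\gamma v(x-u)+R^{p_1-1}|x-u|&&\mbox{for }|x-u|\le R,\\
g(y)&=g(v)+\gamma u(y-v)+S^{p_2-1}|y-v|&&\mbox{for }|y-v|\le S.
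\end{aligned}
\end{equation}
The initial state is $u=v=0$, $R=S=1$, and $f=g=|\cdot|$. New parameters $(u_+,v_+,R_+,S_+)$ are {\em admissible} if
\begin{equation}\label{adm}
\begin{aligned}
&0<R_+\le\kappa R,&&|u_+-u|\le2R_+,&&\gamma|v_+-v|\le2R_+^{p_1-1},\\
&0<S_+\le\kappa S,&&|v_+-v|\le2S_+,&&\gamma|u_+-u|\le2S_+^{p_2-1}.
\end{aligned}
\end{equation}
Write $A:=R^{p_1-1}$ and $A_+:=R_+^{p_1-1}\le A/16$. Set $f_+:=\max\{f,V\}$, where
\[
V(x):=f(u)+\gamma v(x-u)+4AR_++\gamma(v_+-v)(x-u_+)+A_+|x-u_+| .
\]
If $|x-u_+|\le R_+$, then $|x-u|\le3R_+$, and so $V(x)-f(x)\ge4AR_+-A_+R_+-3AR_+>0$. Thus $f_+$ satisfies \eqref{state} with the new parameters. By convexity, $f$ dominates the right-hand side of \eqref{state} on all of $\R$. Hence, for $t:=|x-u|\ge6R_+$,
\[
V(x)-f(x)\le4AR_++3A_+(t+2R_+)-At\le\big(\tfrac23+\tfrac14-1\big)At<0 .
\]
So $f_+=f$ outside $(u-6R_+,u+6R_+)$. Defining $g_+$ in the same way gives a new state.

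{\em Step 2: answering a query.} For a query $\pi$ to $f$, put
\[
S_+:=\kappa S,\quad R_+:=\min\{\kappa R,(\gamma S_+)^{\rho_1}\},\quad(u_+,v_+):=(u,v)\pm(2R_+,\,2A_+/\gamma).
\]
Both signs are admissible, since $A_+\le\gamma S_+$ and $\gamma R_+\le S_+^{\rho_1}\le S_+^{p_2-1}$. The last inequality uses $\rho\ge1$. Each sign determines a rectangle
\begin{equation}\label{box}
[u_+-R_+,\,u_++R_+]\times[\gamma v_+-A_+,\,\gamma v_++A_+].
\end{equation}
Every point of one rectangle is strictly larger in both coordinates than every point of the other. Since $\partial\pi$ is monotone, the graph of $-\partial\pi$ misses at least one of them. Choose that sign, refine the state, and answer the query using $f_+$. Queries to $g$ are treated symmetrically.

When the method outputs $z^N$, we perform one more refinement, whose answer is not disclosed. It responds to a query to the same block as the $N$th query, with $\pi$ the indicator function of the corresponding coordinate of $z^N$.

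{\em Step 3: the limit problem gives the same answers.} Index the states by $j=0,1,\ldots$, and let $f:=\sup_jf_j$ and $g:=\sup_jg_j$. By \eqref{adm}, the intervals $J_j:=(u_j-6R_{j+1},u_j+6R_{j+1})$ are nested. Hence $f=f_j$ outside $J_j$, and $f$ is convex and finite.

Suppose that $\pi$ was answered using $f_j$. Since $6R_{j+1}<R_j$, the functions $f$ and $f_j$ agree near every $x$ with $|x-u_j|\ge R_j$. For $|x-u_j|<R_j$, monotonicity shows that both $\partial f(x)$ and $\partial f_j(x)$ lie in $[\gamma v_j-A_j,\gamma v_j+A_j]$. As the graph of $-\partial\pi$ misses \eqref{box}, such an $x$ minimizes neither $f+\pi$ nor $f_j+\pi$. So the answer is correct for $f$. The same holds for $g$.

{\em Step 4: the block PLK condition.} By \eqref{adm}, the centers converge to a point $\bar z=(\bar x,\bar y)$ of the open square, and
\begin{equation}\label{centers}
|\bar x-u_j|\le3R_{j+1},\qquad\gamma|\bar y-v_j|\le3A_{j+1}\le A_j/2 .
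\end{equation}
Let $0<X=x-\bar x\le2$, and choose $j$ with $10R_{j+1}\le X<10R_j$. Then $x\ge u_j+7R_{j+1}$, and at the latter point $f$ has derivative $\gamma v_j+A_j$. So each $\xi\in\partial f(x)$ satisfies
\[
\xi-\gamma\bar y\ge A_j/2\ge\tfrac12(X/10)^{p_1-1}.
\]
The case $X<0$ and the function $g$ are analogous. By integration, the slices $F(x)=f(x)-f(\bar x)-\gamma\bar yX$ and $G(y)=g(y)-g(\bar y)-\gamma\bar xY$ satisfy $F\ge c_0|X|^{p_1}$ and $G\ge c_0|Y|^{p_2}$ on $[-1,1]$.

On the square we have $|X|,|Y|\le2$. Since $1/p_1+1/p_2\ge1$, it follows that $|XY|\le4\max\{|X/2|^{p_1},|Y/2|^{p_2}\}$, and so $\gamma|XY|\le(F+G)/4$. As $\Psi=F+G-\gamma XY$, we get
\begin{equation}\label{hardgrowth}
\tfrac34c_0\big(|X|^{p_1}+|Y|^{p_2}\big)\le\tfrac34(F+G)\le\Psi\le\tfrac54(F+G).
\end{equation}
Thus $\bar z$ is the unique minimizer. For $(x^*,y^*)\in\partial L(z)$, convexity of the slices gives
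\[
x^*X+y^*Y\ge F+G-2\gamma XY\ge\tfrac25\Psi .
\]
By \eqref{hardgrowth}, $|X|\le C\Psi^{1-q_1}$ and $|Y|\le C\Psi^{1-q_2}$, and \eqref{bplk} follows.

{\em Step 5: counting.} Define
\[
W:=\max\big\{\rho_1^{-1/2}\log(1/R),\ \rho_2^{-1/2}\log(1/S)\big\},
\]
and let $W_N$ be its value after the two refinements associated with the $N$th query, so that $W_0=0$. Two consecutive refinements for $f$ replace $S$ by $\kappa^2S$, and $R$ by a number at least $c\min\{R,S^{\rho_1}\}$. Together with the symmetric statement for $g$, this gives $W_N\le\sqrt\rho\,W_{N-1}+C$. Hence $W_N\le C\rho^{N/2}$ if $\rho>1$, and $W_N\le CN$ if $\rho=1$.

Suppose, by symmetry, that the $N$th query was to $f$. Let $j$ index the state after the undisclosed refinement. The vertical line through the first coordinate $x^N$ of $z^N$ misses \eqref{box}, so $|x^N-u_j|>R_j$. Then $|x^N-\bar x|\ge R_j/2$ by \eqref{centers}. Now \eqref{hardgrowth} yields $\Psi(z^N)\ge cR_j^{p_1}\ge c\exp(-CW_N)$, which proves the theorem.
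\end{proof}

For $\sigma<1$, Theorems~\ref{rates} and \ref{lower} together show that accuracy $\epsilon$ takes
\[
\frac{2\log\log(1/\epsilon)}{\log\rho}+O(1)
\]
queries in the worst case, where the additive constant in the upper bound may depend on the trajectory. If $\sigma>1$, the problems constructed for $(q_1/\sigma,q_2/\sigma)$ also have block exponents $(q_1,q_2)$. Hence superlinear convergence can be guaranteed if and only if $q_1+q_2<1$. We do not claim that the polynomial rate in Theorem~\ref{rates}(iv) is optimal among all methods.

\section{Discussions on Applications to Noncooperative Games and DC Programming}\label{sec:appl}

The function $L$ is a potential for the game in which the two players minimize $f+Q$ and $g+Q$. In this setting, \eqref{cost} describes players who resist large changes but make small adjustments freely. The hypothesis of Theorem~\ref{calculus} says that $\bar z$ is a strict local Nash equilibrium, and $q_i$ measures how sharply player $i$ loses from a {\em unilateral} deviation. When $q_1+q_2<1$, no small {\em joint} deviation lowers the potential, however strong the coupling is, and play that converges to $\bar z$ does so with order at least $\rho$. The discussion in \cite[Section~5]{BMMS} links finite termination to the sharpness of both payoffs. By Theorem~\ref{rates}(i), free small moves make one player with exponent zero sufficient, whatever the exponent of the other.

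Our second application is to minimizing a difference $f-h$ that is bounded below, where $f,h\colon\R^n\to\R$ are convex and semialgebraic with finite conjugates. The DC algorithm
\[
x_{k+1}\in\partial f^*(y_k),\qquad y_{k+1}\in\partial h(x_{k+1})
\]
is well known to be the Gauss--Seidel method for $L(x,y)=f(x)-\langle x,y\rangle+h^*(y)$, and $L(z_k)=(f-h)(x_k)$ for $k\ge1$. Suppose that $z_k\to\bar z$, so that $\bar y\in\partial f(\bar x)\cap\partial h(\bar x)$. Suppose also that, for some $p_1,p_2>1$, the primal and dual objectives satisfy
\[
(f-h)(x)-L(\bar z)\ge c\|X\|^{p_1},\qquad(h^*-f^*)(y)-L(\bar z)\ge c\|Y\|^{p_2}
\]
near $\bar x$ and $\bar y$. By the Fenchel inequality, $L$ dominates both objectives, so \eqref{gr} holds. Put $\theta:=1/p_1+1/p_2$. Theorems~\ref{growth} and \ref{rates} show that the values converge with order $1/((p_1-1)(p_2-1))$ if $\theta>1$, linearly if $\theta=1$, and as $O(k^{-1/(1-\theta)})$ if $\theta<1$. The PLK analysis of this algorithm in \cite{LHP} uses a single exponent, together with strong convexity and a Lipschitz gradient. For a convergent sequence, using the primal and dual growth together removes both assumptions from the value rates.

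\end{document}
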